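# Nearly Matching All Tree Bounds for Sums of Bernoulli Random Variables with One Linear Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose the univariate and bivariate probabilities of $n$ Bernoulli random variables are known. Every spanning tree gives an upper bound on the probability that their sum is at least $k$, namely the tight bound under the information on its edges. Padmanabhan and Natarajan showed how to compute this bound for a given tree. We show that one linear program is nearly as strong as all trees at once. For fixed $\varepsilon,\delta\in(0,1)$, the program has polynomial size and gives a valid bound at every threshold $k$. This bound is at most $1/(1-\delta)$ times the bound of every tree at threshold $(1-\varepsilon)k$. Selecting a tree cannot achieve this: finding a tree within a factor $\gamma\log n$ of the best is NP-hard for some constant $\gamma>0$, even if the best tree is evaluated at $k/2$. Some loss is also necessary. A linear program that is exactly as strong as every tree, on all data for which it is feasible, needs exponential size in the worst case. We extend the guarantee to lower bounds with additive error, and to graphs of bounded treewidth with quasi-polynomial size.

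**Key words:** probability bounds, spanning trees, linear optimization, Sherali–Adams hierarchy

## 1. Introduction

The probability that at least $k$ of $n$ dependent events occur measures the risk of clustered defaults, of the failure of a redundant system, and of many false rejections in multiple testing. Data often determine the probabilities of single events and of pairs, and little else. One then needs bounds that hold for every distribution consistent with the data.

Let $\tilde c$ be a Bernoulli random vector indexed by $V=\{1,\dots,n\}$, where $n\ge2$. Write $S(c)=\sum_i c_i$ and $S_Q(c)=\sum_{i\in Q}c_i$. The data are numbers $p_i$ for $i\in V$ and $p_{ij}$ for the edges of a connected graph $G$ on $V$. The main case is the complete graph. For a spanning subgraph $H$ of $G$, define

$$\Theta_H=\{\theta:\ \mathbb P_\theta(\tilde c_i=1)=p_i\ \text{ for } i\in V,\quad \mathbb P_\theta(\tilde c_i=\tilde c_j=1)=p_{ij}\ \text{ for } ij\in H\},$$

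and for real $k$ define

$$U_H(k)=\max_{\theta\in\Theta_H}\mathbb P_\theta(S\ge k),\qquad L_H(k)=\min_{\theta\in\Theta_H}\mathbb P_\theta(S\ge k).$$

The data are *realizable* if $\Theta_G\neq\emptyset$. Deciding this is NP-complete (Pitowsky 1991). Computing $U_G(k)$ is NP-hard even for realizable data and $k=1$ (Kaski et al. 2026).

### 1.1. Choosing a Tree

Padmanabhan and Natarajan (2021) proved that $U_T(k)$ is the value of a compact linear program when $T$ is a tree. Since $\Theta_G\subseteq\Theta_T$, every spanning tree of $G$ gives a tractable upper bound on $U_G(k)$. The strongest of these is

$$U_{\rm tree}(k)=\min_T U_T(k).$$

The choice of tree matters. Their computations show that trees which tie under the criterion of Chow and Liu (1968) can give different bounds. For $k=1$, the bound of Hunter (1976) and Worsley (1982) is optimized over all $n^{n-2}$ trees by a maximum spanning tree computation. We ask whether the strength of all trees is available in polynomial time for general $k$.

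Our main result is that it is, up to arbitrarily small losses in the threshold and in the probability. Section 1.3 defines a linear program of size $n^{O(r)}$ with value $\bar U_r(k)$. For a level $r=O(\varepsilon^{-2}\delta^{-1})$, all realizable data and all $k$, Theorem 1 gives

$$U_G(k)\ \le\ \bar U_r(k)\ \le\ \frac{1}{1-\delta}\,U_{\rm tree}\big((1-\varepsilon)k\big).\tag{1}$$

The level does not depend on $n$, $k$ or the data. Both losses are relative, so (1) remains informative for rare events and for $k$ much smaller than $n$. The constant in $r$ is large, but level three already satisfies $\bar U_3(k)\le 2\,U_{\rm tree}(k/15)$.

Three further results explain the form of (1).

- The program does not select a tree. Unless P = NP, no polynomial-time algorithm can always find a tree with $U_T(k)\le \gamma\log n\cdot U_{\rm tree}(k/2)$, where $\gamma>0$ is an absolute constant (Theorem 2).
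- No linear program of size polynomial in $n$, $1/\varepsilon$ and $1/\delta$ has this guarantee on all data for which it is feasible (Theorem 3).
- At any fixed level of our program, the loss in the threshold cannot be traded for a constant factor in the probability (Proposition 4).

### 1.2. Related Results

With univariate information alone, the tight bound has a closed form (Rüger 1978, Morgenstern 1980). For $k=1$, Boros et al. (2014) compute the tight upper bound when the $p_{ij}$ are treated as lower bounds, which strengthens the Hunter–Worsley bound. Scozzari and Tardella (2018) prove hardness of optimizing union bounds over graph families richer than trees.

Our program belongs to the family of aggregations of the exponential program of Hailperin (1965) that split probabilities according to the value of $S$. Prékopa and Gao (2005) split the univariate probabilities. Qiu et al. (2016) strengthen that program and apply it to general $k$. Yang et al. (2019) split the bivariate probabilities, and Boros and Lee (2021) describe the resulting cones. We split the probabilities of order up to $r$, using the construction of Sherali and Adams (1990). The construction is standard, and our contribution is the guarantee. We know of no earlier polynomial-time bound that was proved competitive with $U_{\rm tree}$ for general $k$, even with constant losses. Table 1 summarizes the comparison.

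**Table 1.** Upper bounds on $\mathbb P(S\ge k)$.

| Bivariate data | Threshold | Result | Source |
|---|---|---|---|
| None | Any $k$ | Tight bound in closed form | Rüger (1978), Morgenstern (1980) |
| One tree | Any $k$ | Tight bound by a compact program | Padmanabhan and Natarajan (2021) |
| All pairs | $k=1$ | Bound optimized over all trees | Hunter (1976), Worsley (1982) |
| All pairs | $k=1$ | Tight bound is NP-hard | Kaski et al. (2026) |
| All pairs | Any $k$ | Guarantee (1) against all trees | This paper |

Conditioning is a familiar way to handle a cardinality constraint in a hierarchy. Raghavendra and Tan (2012) use it in the semidefinite setting, with an error of order $\varepsilon n$. We need an error of $\varepsilon k$ from a linear hierarchy, and that hierarchy can be weak even for knapsack constraints (Karlin et al. 2011). Our argument borrows from the $k$-MST algorithm of Arora and Karakostas (2006), which guesses a few vertices of the solution and discards vertices far from them. It also uses the exchangeability argument behind the sampling lemma of Gärtner and Welzl (2001).

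### 1.3. Overview of Approach

Fix $r\ge2$. The program has a variable $y_s(I,J)\ge0$ for each $s\in\{0,\dots,n\}$ and each pair of disjoint sets $I,J\subseteq V$ with $|I|+|J|\le r$. It represents the probability that $S=s$, the variables in $I$ equal one, and those in $J$ equal zero. Write $y_s=y_s(\emptyset,\emptyset)$. The program is

$$
\begin{aligned}
\bar U_r(k)=\max\ & \sum_{s\ge k}y_s\\
\text{s.t. }& y_s(I,J)=y_s(I\cup\{i\},J)+y_s(I,J\cup\{i\}), && i\notin I\cup J,\ |I|+|J|<r,\\
& \sum_{i\notin I\cup J}y_s(I\cup\{i\},J)=(s-|I|)\,y_s(I,J), && |I|+|J|<r,\\
& \sum_s y_s=1,\qquad \sum_s y_s(\{i\},\emptyset)=p_i, && i\in V,\\
& \sum_s y_s(\{i,j\},\emptyset)=p_{ij}, && ij\in G.
\end{aligned}\tag{2}
$$

Every $\theta\in\Theta_G$ gives a feasible solution, so $U_G(k)\le\bar U_r(k)$.

Call a function on $\{0,1\}^V$ *$d$-local* if it depends on at most $d$ coordinates. A *pseudo-expectation of degree $d$* is a linear functional $\tilde{\mathbb E}$ on the span of the $d$-local functions such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}f\ge0$ for every nonnegative $d$-local $f$. It has *sum $s$* if $\tilde{\mathbb E}[(S-s)f]=0$ whenever $\deg f<d$. When $y_s>0$, the first two constraints of (2) say that the numbers $y_s(I,J)/y_s$ define a pseudo-expectation $\tilde{\mathbb E}_s$ of degree $r$ and sum $s$.

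Pseudo-expectations can be conditioned. Let $h$ be the indicator of an assignment to $d'<d$ coordinates. If $\tilde{\mathbb E}h>0$, then $\tilde{\mathbb E}_hf=\tilde{\mathbb E}[hf]/\tilde{\mathbb E}h$ has degree $d-d'$ and the same sum. If $\tilde{\mathbb E}h=0$, then $\tilde{\mathbb E}[hf]=0$ whenever $\deg f\le d-d'$, and we ignore such $h$.

For a tree $T$, a *$T$-quadratic* is a sum of functions of single nodes and of adjacent pairs. A *$(T,\kappa)$-certificate* is a $T$-quadratic $q$ with $q\ge\mathbf 1\{S\ge\kappa\}$. The expectation of a $T$-quadratic is determined by the data. When $\Theta_T\ne\emptyset$, linear programming duality gives

$$U_T(\kappa)=\min\{\mathbb E q:\ q\text{ is a }(T,\kappa)\text{-certificate}\}.\tag{3}$$

It therefore suffices to prove that $\tilde{\mathbb E}_sq\ge1-\delta$ for every $(T,(1-\varepsilon)s)$-certificate $q$.

Section 2 proves a degree-three inequality for $T$-quadratics. Its error terms are small on a subtree that holds a small share of the ones. Section 3 cuts the tree into such subtrees by conditioning on a constant number of randomly sampled ones. Section 4 proves the three limitations, and Section 5 gives generalizations.

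## 2. Quadratic Functions on Trees

In this section $T$ is a rooted tree on a set $W\subseteq V$. Configurations are vectors in $\{0,1\}^W$, and $S$ counts the ones in $W$. We give the root a dummy parent with a single state.

Fix a $T$-quadratic $q$ with minimum $b$ and a minimizer $z$. Put

$$X=q-b,\qquad D(v,a)=\min\{X(c):c_v=a\},$$

with $D=0$ at the dummy parent. The first two lemmas are standard facts about tree models (see Wainwright and Jordan 2008).

**Lemma 1.** *Let $\tilde{\mathbb E}$ have degree $d$. Let $\phi:\{0,1\}^W\to\{0,1\}^W$ be such that each $\phi_v$, and each pair $(\phi_u,\phi_v)$ with $uv\in T$, is $d$-local. There is a random configuration $x$, with each $x_v$ in the range of $\phi_v$, such that $\mathbb E f(x)=\tilde{\mathbb E}f(\phi(c))$ for every $T$-quadratic $f$.*

*Proof:* The tables $\tilde{\mathbb E}\mathbf 1\{\phi_v=a\}$ and $\tilde{\mathbb E}\mathbf 1\{\phi_u=a,\phi_v=a'\}$ are consistent probability distributions. Sample $x$ from the root downward using their conditional probabilities. □

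Taking $\phi$ to be the identity shows that every nonnegative $T$-quadratic $f$ has $\tilde{\mathbb E}f\ge0$ in degree two. By conditioning, it also has $\tilde{\mathbb E}[c_vf]\ge0$ in degree three.

**Lemma 2.** *We can write $X(c)=\sum_{v\in W}X_v(c_{{\rm par}(v)},c_v)$, where $\min_{a'}X_v(a,a')=0$ for all $v$ and $a$. Moreover:*

*(i) Any assignment to a set of nodes closed under taking parents extends to a configuration in which the terms of all other nodes vanish.*

*(ii) $D(v,a')\le D({\rm par}(v),a)+X_v(a,a')$.*

*Proof:* Write $q=\sum_vq_v(c_{{\rm par}(v)},c_v)$. From the leaves upward, define

$$M_v(a)=\sum_{u:\,{\rm par}(u)=v}\ \min_{a'}\,[q_u(a,a')+M_u(a')],$$

and set

$$X_v(a,a')=q_v(a,a')+M_v(a')-\min_{a''}\,[q_v(a,a'')+M_v(a'')].$$

The added terms telescope, so $\sum_vX_v$ differs from $q$ by a constant. Choosing states of zero cost from the top down proves (i). It also shows that $\sum_vX_v$ has minimum zero, so this sum equals $X$.

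For (ii), take a configuration attaining $D({\rm par}(v),a)$. Keep its values on the path from the root to ${\rm par}(v)$, set $c_v=a'$, and apply (i). □

### 2.1. Removing Expensive States

Fix $\eta>0$. A node $v$ is *far* if $D(v,1-z_v)>\eta$. A configuration $x$ is *near* if $D(v,x_v)\le\eta$ for all $v$. Equivalently, $x$ agrees with $z$ at all far nodes.

Let $\hat v$ be the first far node on the path from $v$ to the root, with $v$ itself included. Put $\chi_v(c)=\mathbf 1\{c_{\hat v}\ne z_{\hat v}\}$. If the path has no far node, put $\chi_v=0$.

**Lemma 3.** *For every pseudo-expectation of degree three, there is a random near configuration $x$ with $\mathbb EX(x)\le\tilde{\mathbb E}X$ and*

$$\mathbb ES(x)\ \ge\ \sum_{v\in W}\tilde{\mathbb E}[c_v(1-\chi_v)]\ \ge\ \tilde{\mathbb E}S-\frac{\tilde{\mathbb E}[SX]}{\eta}.$$

*Proof:* Define $\phi_v(c)=z_v$ if $\chi_v(c)=1$, and $\phi_v(c)=c_v$ otherwise. At a far node $\phi_v$ is the constant $z_v$, so $\phi(c)$ is always near.

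Let $u={\rm par}(v)$. We claim that $X_v(\phi_u,\phi_v)\le X_v(c_u,c_v)$.

- Suppose $v$ is far. Choose $a'$ with $X_v(\phi_u,a')=0$. Lemma 2(ii) gives $D(v,a')\le D(u,\phi_u)\le\eta$. Hence $a'=z_v=\phi_v$, and the left side is zero.
- Suppose $v$ is not far. Then $\chi_v=\chi_u$, where $\chi=0$ at the dummy parent. If the common value is zero, the term is unchanged. If it is one, the left side is $X_v(z_u,z_v)=0$.

Both sides of the claim, and the pair $(\phi_u,\phi_v)$, depend only on $c_u$, $c_v$ and $c_{\hat u}$. Thus $\tilde{\mathbb E}X(\phi(c))\le\tilde{\mathbb E}X$, and Lemma 1 supplies $x$.

The first displayed inequality follows from $\phi_v\ge c_v(1-\chi_v)$. For the second, $X-\eta\chi_v$ is a nonnegative $T$-quadratic, so $\eta\,\tilde{\mathbb E}[c_v\chi_v]\le\tilde{\mathbb E}[c_vX]$. Sum over $v$. □

This is where we use that the variables are binary. A far node has only one inexpensive state, so $\phi_v$ need not look above $\hat v$. This keeps the degree at three however deep the tree is.

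### 2.2. Splitting a Near Configuration

**Lemma 4.** *Let $x$ be near and let $t\ge1$. There is a partition $W=Q_0\cup\dots\cup Q_\ell$, with $Q_0$ possibly empty, such that $S_{Q_0}(x)<t$ and $t\le S_{Q_j}(x)\le2t$ for $j\ge1$. There are also configurations $x^0,\dots,x^\ell$, with $x^j$ agreeing with $x$ on $Q_j$, such that*

$$\sum_{j=0}^\ell X(x^j)\le X(x)+\ell\eta.$$

*Proof:* While the remaining tree has at least $t$ ones, take a deepest node whose remaining subtree has at least $t$ ones. Each of its child subtrees has fewer than $t$ ones. If the child subtrees together have at least $t$, remove a minimal collection of them with at least $t$ ones. Otherwise remove the whole subtree, which has fewer than $t+1\le2t$ ones. The removed sets are $Q_1,\dots,Q_\ell$, and $Q_0$ is what remains.

For $j\ge1$, the set $Q_j$ hangs from a single node $u$, possibly the dummy parent. On the path from the root to $u$, use the values of a configuration attaining $D(u,x_u)\le\eta$. On $Q_j$ use $x$, and extend by Lemma 2(i). The resulting configuration satisfies

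$$X(x^j)\le\eta+\sum_{v\in Q_j}X_v(x_{{\rm par}(v)},x_v).$$

The set $Q_0$ is closed under taking parents, so the same bound holds for $j=0$ without the term $\eta$. Sum over $j$. □

If $q$ is a $(T,t)$-certificate, then $X(x^j)\ge1-b$ for $j\ge1$. Hence $\ell(1-b-\eta)\le X(x)$. When $b+\eta<1$, every near $x$ therefore satisfies

$$S(x)\le t+\frac{2t\,X(x)}{1-b-\eta}.\tag{4}$$

For the main theorem we need the following sharper consequence.

**Proposition 1.** *Let $t\ge1$ and $\eta>0$, and suppose $q\ge\min(S,2t)$. If $\tilde{\mathbb E}$ has degree three and $\sigma=\tilde{\mathbb E}S$, then*

$$\tilde{\mathbb E}q\ \ge\ \sigma-\frac{\sigma(\sigma+\eta)}{t}-\frac{\tilde{\mathbb E}[SX]}{\eta}.$$

*Proof:* We have $\tilde{\mathbb E}q\ge b\ge0$ and $\tilde{\mathbb E}[SX]\ge0$. So the claim is immediate if $b\ge\sigma$ or $\sigma+\eta\ge t$. Assume neither holds.

Apply Lemma 4 to a near $x$. Since $q(x^j)\ge S_{Q_j}(x)$ and $\ell\le S(x)/t$,

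$$S(x)\le\sum_{j=0}^\ell q(x^j)\le q(x)+\ell(b+\eta)\le q(x)+\frac{\sigma+\eta}{t}\,S(x).$$

Averaging over the random $x$ of Lemma 3 gives

$$\tilde{\mathbb E}q\ge\mathbb Eq(x)\ge\Big(1-\frac{\sigma+\eta}{t}\Big)\Big(\sigma-\frac{\tilde{\mathbb E}[SX]}{\eta}\Big),$$

which implies the claim. □

## 3. Probability Bounds with All Trees

From now on $T$ is a tree on $V$. Small thresholds are handled by direct conditioning.

**Lemma 5.** *Let $0\le j\le s$ be integers, and let $\tilde{\mathbb E}$ have degree $j+2$ and sum $s$. Then $\tilde{\mathbb E}q\ge1$ for every $(T,j)$-certificate $q$.*

*Proof:* For $|I|=j$, put $c_I=\prod_{i\in I}c_i$. After conditioning on $c_I=1$, Lemma 1 gives a random configuration with at least $j$ ones. Hence $\tilde{\mathbb E}[c_I(q-1)]\ge0$. Since $\sum_{|I|=j}c_I=\binom Sj$, summing over $I$ gives $\binom sj\tilde{\mathbb E}[q-1]\ge0$. □

For large thresholds we cut the tree at sampled nodes. The *median* of three nodes is the node common to the three paths joining them. For a tuple $\omega\in V^m$, let $Z(\omega)$ be the set of medians of triples of its entries, with repetition allowed. This set consists of the entries and the branch nodes of the subtree they span, so $|Z(\omega)|\le2m$.

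Let $u$ be a node or the midpoint of an edge. A node $i$ is *visible from $u$ given $\omega$* if the path from $u$ to $i$, including its ends, avoids $Z(\omega)$.

**Lemma 6.** *In any tuple of nodes, at most four positions hold an entry that is visible from $u$ given the other entries.*

*Proof:* Suppose five positions do. Their entries are distinct, and none lies on the path from $u$ to another. Root the tree at $u$, and let $v$ be the deepest common ancestor of the five.

If they occupy at least three branches below $v$, then three of them have median $v$. This node hides a fourth.

Otherwise they occupy two branches, and one branch contains three of them. Let $v'$ be the deepest common ancestor of these three. Two of the three, together with an entry from the other branch, have median $v'$. This node hides the third. □

Let $m\ge3$, and let $\tilde{\mathbb E}$ have degree $3m$ and sum $s>0$. A *scenario* is a pair $h=(\omega,\zeta)$, where $\omega\in V^m$ and $\zeta\in\{0,1\}^{Z(\omega)}$ equals one on the entries of $\omega$. We also write $h$ for the indicator that $c$ agrees with $\zeta$, and we give the scenario the weight $\pi(h)=s^{-m}\tilde{\mathbb E}h$.

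Put $c_\omega=\prod_jc_{\omega_j}$. Then $\sum_\zeta h=c_\omega$ and $\sum_\omega c_\omega=S^m$. Hence $\pi$ is a probability distribution, and

$$\mathbb E_\pi\tilde{\mathbb E}_hf=\tilde{\mathbb E}f\qquad\text{whenever }\deg f\le m.\tag{5}$$

Each $\tilde{\mathbb E}_h$ has degree $m$ and sum $s$.

Let $q$ be a nonnegative $T$-quadratic. By Lemma 2 we can write $q=\sum_{e\in T}q_e$, with each $q_e$ a nonnegative function of the ends of $e$. To do so, add $b$ and the root term to one edge at the root.

Given $h$, let $K$ range over the components of $T-Z(\omega)$. Let $q_K$ be the sum of the $q_e$ over edges with an end in $K$, with the values $\zeta$ substituted. On configurations that agree with $\zeta$, we have $q=q_0+\sum_Kq_K$ for a constant $q_0$. Define the nonnegative quantities

$$A(h)=\sum_K\tilde{\mathbb E}_h[S_Kq_K],\qquad B(h)=\sum_K\big(\tilde{\mathbb E}_hS_K\big)^2.$$

**Lemma 7.** *We have $\mathbb E_\pi A\le 4s\,\tilde{\mathbb E}q/m$ and $\mathbb E_\pi B\le5s^2/m$.*

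*Proof:* Let $f\ge0$ be 2-local. The weights $s^{-m}\tilde{\mathbb E}[c_\omega c_if]$ on tuples $(\omega,i)\in V^{m+1}$ are nonnegative and invariant under permutations. They sum to $s\,\tilde{\mathbb E}f$. Lemma 6 therefore gives

$$\sum_\omega\ \sum_{i\text{ visible from }u\text{ given }\omega}s^{-m}\,\tilde{\mathbb E}[c_\omega c_if]\ \le\ \frac{4s}{m+1}\,\tilde{\mathbb E}f.\tag{6}$$

A node $i$ is visible from the midpoint of $e$ exactly when $i$ lies in a component containing an end of $e$. Take $u$ to be this midpoint and $f=q_e$ in (6), and sum over $e$. This proves the bound on $\mathbb E_\pi A$.

Next take $u$ to be a node and $f=c_u$, and sum over $u$. This gives

$$\mathbb E_\pi\sum_K\tilde{\mathbb E}_h[S_K^2]\le4s^2/m.\tag{7}$$

Pseudo-expectations need not satisfy the Cauchy–Schwarz inequality, so one more step is needed (compare Kothari and Lin 2026). Fix $h$ and $K$. Draw $\omega'\in V^m$ with probability $s^{-m}\tilde{\mathbb E}_hc_{\omega'}$, and let $N$ count its entries in $K$. Then

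$$\mathbb EN=\frac ms\,\tilde{\mathbb E}_hS_K,\qquad \mathbb E[N(N-1)]=\frac{m(m-1)}{s^2}\,\tilde{\mathbb E}_h[S_K^2].$$

Since $N$ is a true random variable, $(\mathbb EN)^2\le\mathbb E[N^2]$. Thus

$$(\tilde{\mathbb E}_hS_K)^2\le\tilde{\mathbb E}_h[S_K^2]+\frac sm\,\tilde{\mathbb E}_hS_K.$$

Sum over $K$, use $\sum_K\tilde{\mathbb E}_hS_K\le s$, and apply (7). □

**Proposition 2.** *Let $\varepsilon,\delta\in(0,1)$ and $m=\lceil144/(\varepsilon^2\delta)\rceil$. Let $\tilde{\mathbb E}$ have degree $3m$ and sum $s\in\{0,\dots,n\}$. Then $\tilde{\mathbb E}q\ge1-\delta$ for every tree $T$ on $V$ and every $(T,(1-\varepsilon)s)$-certificate $q$.*

*Proof:* If $s<4/\varepsilon$, apply Lemma 5 with $j=s$. Otherwise put

$$t=\varepsilon s/4\ge1,\qquad\eta=t^2/s.$$

Then $q\ge1$ whenever $S\ge s-4t$. We will show that

$$\tilde{\mathbb E}_hq+A(h)/\eta\ \ge\ 1\qquad\text{whenever }B(h)\le t^2.\tag{8}$$

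Fix such a scenario. Consider only configurations that agree with $\zeta$, and let $|\zeta|$ be the number of ones in $\zeta$.

*Step 1: a multiplier for the threshold.* Define the truncated count

$$\hat S=|\zeta|+\sum_K\min(S_K,2t)\ \le\ S.$$

Consider the linear program that chooses a distribution on $\{0,1\}^K$ for each $K$ and minimizes $\mathbb Eq$ subject to $\mathbb E\hat S\ge s-2t$.

If it is feasible, an optimal vertex randomizes in at most one component, between two configurations. Choose the cheaper of the two. This does not raise the cost, and it lowers the truncated count by at most $2t$. The resulting configuration has $S\ge s-4t$, so the optimal value is at least one. By duality there is $\lambda\ge0$ such that

$$q(c)-\lambda\big(\hat S(c)-s+2t\big)\ge1\qquad\text{for all }c\text{ agreeing with }\zeta.\tag{9}$$

If the program is infeasible, then $\hat S<s-2t$ everywhere, and (9) holds for large $\lambda$.

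If $\lambda=0$, then (8) follows from (9) and Lemma 1. So assume $\lambda>0$.

*Step 2: the components.* Put

$$\gamma_K=\max\big[\min(S_K,2t)-q_K/\lambda\big],\qquad g_K=q_K/\lambda+\gamma_K.$$

The maxima can be attained simultaneously, so (9) gives $\sum_K\gamma_K\le s-2t-|\zeta|+(q_0-1)/\lambda$. Hence

$$\sum_K\tilde{\mathbb E}_hg_K\ \le\ s-2t-|\zeta|+\frac{\tilde{\mathbb E}_hq-1}{\lambda}.\tag{10}$$

Each $g_K$ is a quadratic on the tree $K$ with $g_K\ge\min(S_K,2t)$. Also, $g_K-\min g_K$ equals $q_K/\lambda$ minus a nonnegative constant. Apply Proposition 1 to each $g_K$ and sum. Since $\sum_K\tilde{\mathbb E}_hS_K=s-|\zeta|$,

$$\sum_K\tilde{\mathbb E}_hg_K\ \ge\ s-|\zeta|-\frac{B(h)+\eta s}{t}-\frac{A(h)}{\lambda\eta}.\tag{11}$$

We have $B(h)+\eta s\le2t^2$, so (10) and (11) together prove (8).

*Step 3: averaging.* By Lemma 7 and Markov's inequality,

$$\mathbb P_\pi(B>t^2)\le\frac{80}{m\varepsilon^2},\qquad \frac{\mathbb E_\pi A}{\eta}\le\frac{64}{m\varepsilon^2}\,\tilde{\mathbb E}q.$$

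The left side of (8) is nonnegative in every scenario. Averaging it and using (5) gives

$$\Big(1+\frac{64}{m\varepsilon^2}\Big)\tilde{\mathbb E}q\ \ge\ 1-\frac{80}{m\varepsilon^2}.$$

Therefore $\tilde{\mathbb E}q\ge1-144/(m\varepsilon^2)\ge1-\delta$. □

Our main theorem follows.

**Theorem 1.** *Let $\varepsilon,\delta\in(0,1)$ and $r\ge3\lceil144/(\varepsilon^2\delta)\rceil$. If (2) is feasible, then every spanning tree $T$ of $G$ has $\Theta_T\neq\emptyset$ and*

$$(1-\delta)\,\bar U_r(k)\ \le\ U_T\big((1-\varepsilon)k\big)\qquad\text{for all }k\in\{1,\dots,n\}.$$

*If the data are realizable, then (2) is feasible and $U_G(k)\le\bar U_r(k)$.*

*Proof:* Let $y$ be optimal in (2). Lemma 1, applied to $\sum_sy_s\tilde{\mathbb E}_s$, shows that $\Theta_T\neq\emptyset$.

Let $q$ attain (3) at $\kappa=(1-\varepsilon)k$. For $s\ge k$, it is also a $(T,(1-\varepsilon)s)$-certificate, so Proposition 2 applies. For $s<k$, we have $\tilde{\mathbb E}_sq\ge0$. Hence

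$$U_T\big((1-\varepsilon)k\big)=\sum_sy_s\tilde{\mathbb E}_sq\ \ge\ (1-\delta)\sum_{s\ge k}y_s.$$

The last assertion was noted after (2). □

### 3.1. The Program at Level Three

Level three has $O(n^4)$ variables and constraints. It gives constant losses without any sampling.

**Proposition 3.** *If (2) is feasible at level three, then $\bar U_3(k)\le2\,U_{\rm tree}(k/15)$ for all $k\in\{1,\dots,n\}$.*

*Proof:* Put $t=k/15$. As in Theorem 1, it suffices to show that $\tilde{\mathbb E}_sq\ge1/2$ for every $s\ge k$ and every $(T,t)$-certificate $q$. If $t<1$, use Lemma 5 with $j=1$.

Otherwise, suppose $\tilde{\mathbb E}_sq<1/2$. Then $b<1/2$ and $\tilde{\mathbb E}_sX<(1-b)/2$. Take $\eta=3(1-b)/4$. Since $\tilde{\mathbb E}_s[SX]=s\,\tilde{\mathbb E}_sX$, Lemma 3 gives $\mathbb ES(x)>s/3\ge5t$. But (4) gives $\mathbb ES(x)<5t$, a contradiction. □

## 4. Limits of Tree Bounds

### 4.1. Finding a Good Tree

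**Theorem 2.** *There is a constant $\gamma>0$ with the following property. Unless P = NP, no polynomial-time algorithm can do either of the following for all large $n$, given $k$ and realizable rational data on the complete graph:*

*(a) estimate $U_{\rm tree}(k)$ within a factor $\gamma\log n$;*

*(b) find a spanning tree $T$ with $U_T(k)\le\gamma\log n\cdot U_{\rm tree}(k/2)$.*

*Proof:* Let $\mathcal F$ be a nonempty family of nonempty subsets of a finite set $\Omega$. Let $\tau$ be the least size of a set meeting every member. Estimating $\tau$ within a factor $\gamma_0\log(|\Omega|+|\mathcal F|)$ is NP-hard for some constant $\gamma_0>0$ (Raz and Safra 1997).

Pad the members with private new points so that they are distinct and have a common size $\nu\ge2$. This leaves $\tau$ unchanged. Then take $\nu$ disjoint copies of the instance, which multiplies $\tau$ by $\nu$. We may thus assume $\tau\ge\nu$. Put

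$$M=|\Omega|,\qquad k=2(M+1),\qquad\rho=\frac1{8M},\qquad\beta=\frac\rho\nu.$$

Create one node with label $\{a\}$ for each $a\in\Omega$, and $9k/\beta$ nodes with label $F$ for each $F\in\mathcal F$. Write $\Lambda(v)$ for the label of $v$. Take independent Bernoulli variables $\xi$ with mean $\rho$ and $\xi_a$ with mean $1-1/\nu$, and define

$$\tilde c_v=\xi\prod_{a\in\Lambda(v)}\xi_a.$$

The data are the marginals of this vector, and they can be written down in polynomial time. Since $(1-1/\nu)^\nu\ge1/4$,

$$\mathbb P(\tilde c_v=1)\ge\frac\beta4,\qquad\text{and}\qquad\mathbb P(\tilde c_v=1,\ \tilde c_u=0)\ge\frac\beta4\ \ \text{ if }\Lambda(u)\not\subseteq\Lambda(v).\tag{12}$$

We will prove that

$$\beta\tau/16\ \le\ U_{\rm tree}(k)\ \le\ U_{\rm tree}(k/2)\ \le\ 2\beta\tau.\tag{13}$$

This gives (a), because $n$ is polynomial in the size of the original instance. It also gives (b), because $U_T(k)$ is computable in polynomial time for a given tree (Padmanabhan and Natarajan 2021).

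*Upper bound.* Join the nodes of an optimal hitting set by a path. Attach each node labelled $F$ to a point of $F$ on this path, and attach the remaining nodes arbitrarily.

Under any $\theta\in\Theta_T$, the event $S\ge M+1$ forces a node labelled by some $F$ to equal one. Its neighbor on the path then equals one almost surely. Consider the first node of the path that equals one. The probability that there is such a node is at most $\rho+(\tau-1)\beta\le2\beta\tau$.

*Lower bound.* Let $T$ be any spanning tree and $q$ any $(T,k)$-certificate. Expectations refer to the vector $\tilde c$ defined above. We may assume $\mathbb Eq\le\beta\tau\le1/8$. Since $\mathbb P(\tilde c=0)\ge7/8$, we have $0\le b\le q(0)\le1/4$. Hence $D(v,0)\le1/4$ for all $v$.

Take $\eta=1/2$. Every far node $v$ then has $z_v=0$ and $D(v,1)>1/2$. Lemma 3 and (4) give

$$\sum_v\mathbb E[\tilde c_v(1-\chi_v)]\le k+8k\,\mathbb EX\le2k.$$

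Suppose some $F$ contained the label of no far node. By (12), the nodes labelled $F$ would contribute at least $9k/4$ to this sum. So every $F\in\mathcal F$ contains the label of a far node.

For $\alpha\in[1/4,1/2]$, let $R_\alpha=\{v:D(v,1)>\alpha\}$. This set contains all far nodes. Say that $v$ *crosses* $\alpha$ in a configuration $c$ if

$$D({\rm par}(v),c_{{\rm par}(v)})\le\alpha<D(v,c_v).$$

Consider the inclusion-minimal sets among the labels of nodes in $R_\alpha$. Every $F$ contains one of them. Choosing one point from each gives a hitting set, so there are at least $\tau$ minimal labels.

For each minimal label, choose a node $v\in R_\alpha$ of least depth with that label, and let $u={\rm par}(v)$.

- If $u\notin R_\alpha$, then $v$ crosses $\alpha$ whenever $c_v=1$.
- If $u\in R_\alpha$, then $\Lambda(u)\not\subseteq\Lambda(v)$ by the choice of $v$. In this case $v$ crosses $\alpha$ whenever $c_v=1$ and $c_u=0$.

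By (12), the expected number of nodes crossing $\alpha$ is at least $\beta\tau/4$. By Lemma 2(ii), the set of $\alpha$ crossed by $v$ has length at most $X_v(c_{{\rm par}(v)},c_v)$. Integrating over $[1/4,1/2]$ gives $\mathbb Eq\ge\mathbb EX\ge\beta\tau/16$. With (3), this proves (13). □

Theorems 1 and 2 are compatible because $\bar U_r(k)$ may be much smaller than every tree bound.

### 4.2. Size of an Exact Program

Let $G$ be complete. A *bounding program* for $(n,k)$ is a polyhedron $\mathcal P$ in the data $p$, a scalar $u$ and auxiliary variables. Its bound at $p$ is the largest feasible $u$, and its size is its number of inequalities.

The program is *valid* if its bound is at least $U_G(k)$ for all realizable $p$. It is *$(\varepsilon,\delta)$-accurate* if, at every point of $\mathcal P$, every spanning tree $T$ has $\Theta_T\neq\emptyset$ and $(1-\delta)u\le U_T((1-\varepsilon)k)$. By Theorem 1, program (2) has both properties.

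**Theorem 3.** *For every even $n$ there is a $k$ such that every valid, $(\varepsilon,\delta)$-accurate bounding program for $(n,k)$ with $0\le\varepsilon,\delta\le1/(2n)$ has size $2^{\Omega(n)}$.*

*Proof:* For a perfect matching $M$ on $V$, let ${\rm cut}_M(c)$ count the edges of $M$ whose ends differ in $c$. Consider the matrix with entries ${\rm cut}_M(c)-1/2$, indexed by perfect matchings and by vectors with $S(c)$ odd. Its nonnegative rank is $2^{\Omega(n)}$ (Braun and Pokutta 2015, Theorems 2.8 and 3.1, extending Rothvoss 2017). Nonnegative rank is subadditive over blocks of columns. So for some odd $k<n$, the block with $S(c)=k$ also has nonnegative rank $2^{\Omega(n)}$.

Take a program for this $k$. At the cost of one inequality, assume that $\mathcal P$ is closed under decreasing $u$. Since $\varepsilon k<1$, we have $U_T((1-\varepsilon)k)=U_T(k)$.

If $S(c)=k$, parity gives ${\rm cut}_M(c)\ge1$. Thus $(S+{\rm cut}_M)/(k+1)$ is a $(T,k)$-certificate for any spanning tree $T\supseteq M$. Because $(1-\delta)(k+1)\ge k+1/2$, every point of $\mathcal P$ satisfies

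$$\Big(k+\frac12\Big)u\ \le\ \sum_ip_i+\sum_{ij\in M}(p_i+p_j-2p_{ij}).\tag{14}$$

For $u<0$, this holds because the right side is nonnegative.

For each $c$ with $S(c)=k$, validity gives a point of $\mathcal P$ with $p_i=c_i$, $p_{ij}=c_ic_j$ and $u=1$. The slack of (14) at this point is ${\rm cut}_M(c)-1/2$.

We finish with the argument of Yannakakis (1991). By Farkas' lemma, the slack of (14) on $\mathcal P$ is a nonnegative combination of the constant one and the slacks of the inequalities of $\mathcal P$. Hence the block has nonnegative rank at most the size of $\mathcal P$ plus one. □

### 4.3. Loss in the Threshold

**Proposition 4.** *For every $r\ge2$ and $\alpha_0>0$, there are a path $G=T$, realizable data and a threshold $k$ with $\bar U_r(k)=1$ and $U_T(k)\le\alpha_0$.*

*Proof:* Choose $N\ge r+2$ such that $\alpha=4/(N-1)\le\min(\alpha_0,1)$. The path consists of a block $Q$ of $a$ consecutive nodes, followed by $2r$ blocks of $N$ nodes. Here $a$ is large, and $k=a+1$.

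For disjoint $I,J\subseteq Q$, define with falling factorials

$$\mu_j(I,J)=\frac{(a-j)_{|I|}\,(j)_{|J|}}{(a)_{|I|+|J|}}.$$

For $j\in\{0,\dots,a\}$, this describes a uniform configuration on $Q$ with $j$ zeros. The first two constraints of (2) on $Q$, with $s=a-j$, are polynomial identities in $j$. As in Grigoriev (2001), they therefore hold at an impossible value as well, here $j=-1$.

Set $y_s(\cdot,\cdot)=0$ for $s\ne k$, and let $y_k(\cdot,\cdot)$ combine two parts, each with sum $k$.

- With weight $1-\alpha$, use $\mu_{-1}$ on $Q$ and zeros elsewhere.
- With weight $\alpha$, use $\mu_{N-1}$ on $Q$, ones on a uniformly chosen other block, and zeros elsewhere.

The first part is negative at $(I,J)$ only if $I\subseteq Q$ and $J'=J\cap Q$ is nonempty. In that case, for large $a$,

$$\frac{\mu_{N-1}(I,J')}{|\mu_{-1}(I,J')|}=\binom{N-1}{|J'|}\frac{(a-N+1)_{|I|}}{(a+1)_{|I|}}\ \ge\ \frac{N-1}2.$$

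The chosen block avoids $J$ with probability at least $1/2$. Since $\alpha(N-1)/4=1$, the second part outweighs the first, and so $y\ge0$.

Let the data be the marginals of $y$. They are realizable by Lemma 1, and $\bar U_r(k)=1$. Under any $\theta\in\Theta_T$, each block of $N$ nodes is constant and equals one with probability $\alpha/(2r)$. The event $S\ge k$ requires some such block to equal one. Hence $U_T(k)\le\alpha$. □

## 5. Generalizations

Throughout this section the data are realizable and $\varepsilon,\delta\in(0,1)$.

### 5.1. Lower Bounds and Weighted Sums of Probabilities

Proposition 2 controls the whole distribution of $S$.

**Proposition 5.** *Let $r$ be as in Theorem 1, let $y$ be feasible in (2), and let $\mathbb P(\tilde s=s)=y_s$. For every spanning tree $T$ of $G$, there is a coupling of $\tilde s$ with a vector $\tilde c$ whose law lies in $\Theta_T$, such that*

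$$\mathbb E\big[(S(\tilde c)-\tilde s)^+\mid\tilde s\big]=\mathbb E\big[(\tilde s-S(\tilde c))^+\mid\tilde s\big]\le(\varepsilon+\delta)\,\tilde s.$$

*Proof:* Apply (3) and Proposition 2 to the node and edge marginals of $\tilde{\mathbb E}_s$ on $T$. This gives a distribution $\theta_s$ with those marginals under which $S\ge(1-\varepsilon)s$ with probability at least $1-\delta$. Under $\theta_s$, we have $\mathbb ES=s$ and $\mathbb E(s-S)^+\le(\varepsilon+\delta)s$. Given $\tilde s=s$, draw $\tilde c$ from $\theta_s$. □

Let $\underline L_r(k)$ be the minimum of the objective in (2). By Proposition 5 and Markov's inequality, for every $\alpha>0$,

$$L_G(k)\ \ge\ \underline L_r(k)\ \ge\ \max_TL_T\big((1+\alpha)k\big)-\frac{\varepsilon+\delta}{\alpha}.$$

Next, let $w_0,\dots,w_n$ satisfy $|w_{s+1}-w_s|\le1$, as the stop-loss weights $w_s=(s-k)^+$ do. Maximizing $\sum_sw_sy_s$ over the constraints of (2) gives a valid upper bound on $\sum_sw_s\mathbb P(S=s)$. By Proposition 5, it exceeds the tight bound of any tree by at most $2(\varepsilon+\delta)\sum_ip_i$.

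### 5.2. Graphs of Bounded Treewidth

**Proposition 6.** *There is an absolute constant $C$ such that, if $r\ge C(w+1)(\log n+\varepsilon^{-2}\delta^{-1})$, then*

$$(1-\delta)\,\bar U_r(k)\le U_H\big((1-\varepsilon)k\big)$$

*for every $k$ and every spanning subgraph $H$ of $G$ with treewidth at most $w$.*

*Proof:* The graph $H$ has a rooted tree decomposition of depth $O(\log n)$ whose bags have at most $N=3w+3$ variables (Bodlaender and Hagerup 1998). Regard each bag as a node whose states are the assignments to its variables. Admit only configurations in which adjacent bags agree. Count each variable in $S$ at the highest bag containing it. A certificate for $H$ is then a sum of functions of nodes. We go through the earlier proofs in this setting.

Lemmas 1 and 2 hold with minima taken over compatible states. Lemma 4 holds for $t\ge N$, since a node carries at most $N$ ones. Lemma 5 holds in degree $j+2N$, which covers all $s<4N/\varepsilon$.

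Lemma 3 needs a new map. Let $\chi_v$ indicate that some bag $u$ on the path from the root to $v$, ends included, has $D(u,c_u)>\eta$. If $\chi_v=0$, put $\phi_v=c_v$. Otherwise let $\phi_v$ be a fixed state of zero cost given $\phi_{{\rm par}(v)}$.

By Lemma 2(ii), $\phi(c)$ is near. Each term $X_v$ is either unchanged or becomes zero, and $\phi_v$ depends on the $O(N\log n)$ variables along the path. Conditioning on these variables and applying Lemma 1 gives $\eta\,\tilde{\mathbb E}[c_i\chi_v]\le\tilde{\mathbb E}[c_iX]$ for every variable $i$ counted at $v$. So Lemma 3, and Proposition 1 for $t\ge N$, hold in degree $O(N\log n)$.

In Section 3, form $Z(\omega)$ from the highest bags of the sampled variables. Let $\zeta$ fix all variables in the bags of $Z(\omega)$, of which there are at most $2mN$. Distinct components have disjoint sets of unfixed variables, and each component has depth $O(\log n)$. Let $S_K$ count only the unfixed variables of $K$.

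Lemma 6 applies to the tree of bags, and (6) holds for $2N$-local $f$. Omitting the fixed variables from $S_K$ only removes nonnegative terms, so Lemma 7 keeps its constants. The proofs of Proposition 2 and Theorem 1 now apply, with total degree $O(N(m+\log n))$. □

For fixed $w$, $\varepsilon$ and $\delta$, this program has size $n^{O(\log n)}$. We do not know whether polynomial size suffices beyond trees.
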